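\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Proportional redistribution by lottery}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In redistribution problems with needs and possibly negative incomes, Mart\'{\i}nez and Moreno-Ternero single out laissez-faire and proportional redistribution among deterministic rules. We ask what else is admissible when rules may use lotteries and the axioms are imposed on distributions. With stability and dummy strengthened to variable-population forms, exactly two families join laissez-faire. Raffle rules pay a common rate per unit of need and assign the balance to one agent drawn by lot. Cauchy rules draw independent Cauchy amounts, scaled by needs, and condition on budget balance. Both are proportional in expectation, although we assume neither moments nor densities. Without the strengthening, and with at least four agents, only two rules let a coalition's lottery depend on who earned what: laissez-faire, and a fair coin between the income profile and its reflection through the proportional allocation.
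\end{abstract}

\section{Introduction}
Societies assign many benefits and burdens by lot, from public housing to military service \citep[e.g.,][]{Elster}. A case has even been made for random taxation \citep{Stiglitz}. Lotteries also give the ideal of proportionality more than one meaning. An agent who accounts for a tenth of society's needs may receive a tenth of its income, a one-in-ten chance of all of it, or one of countless lotteries in between.

\cite{MM} give a foundation for the first meaning. In their model each agent has an income and a need, and a rule reallocates the aggregate income. They require \textit{core} (homogeneity, equal treatment of equals and continuity), \textit{no advantageous transfer} (a coalition's total is unaffected by internal transfers), \textit{stability} (a second round of redistribution changes nothing) and \textit{dummy} (whoever has neither income nor need receives zero). Only laissez-faire and proportional redistribution survive. Their rules are deterministic by definition. In this paper, we ask which lotteries the same principles endorse.

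Our main result answers this question when the population may vary. We require stability for subgroups too (\textit{consistency}), and that a dummy can leave without affecting the others (\textit{strong dummy}). Apart from laissez-faire, we obtain two families, each with two parameters. A \textit{raffle rule} is proportional as long as income per unit of need stays in a given interval, and otherwise assigns the whole excess or shortfall to one agent, drawn in proportion to needs. A \textit{Cauchy rule} draws an independent Cauchy rate of payment for each agent, conditional on the payments exhausting the aggregate income. The axioms thus select one particular probability distribution, although none of them mentions independence, densities or moments.

Our second result uses only the original four axioms, for a fixed population with at least four agents. Lotteries then add exactly one rule under which a coalition's prospects respond to its own income, given the aggregate. It tosses a fair coin between the income profile and its mirror image through the proportional allocation. The statement is false for three agents.

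This paper belongs to the axiomatic literature on redistribution. No advantageous transfer goes back to \cite{Moulin85} and is studied in great generality by \cite{JMS}. Stability is studied by \cite{CM} and \cite{MM22a}, and consistency is central to the theory of rationing \citep[e.g.,][]{Young}. Random rules have been axiomatized for the rationing of indivisible units \citep{Moulin02, MS, MM22b}, where the size of a prize is given in advance. \cite{CPR} characterize proportional expected rewards, and study risk attitudes when a single prize is drawn. Here money is divisible, and the number and size of the prizes are derived from the axioms. Our main tool is the representation of exchangeable increments due to \cite{K73}.

Section \ref{model} presents the model, the axioms and the rules. Section \ref{main} contains the two characterizations. Section \ref{further} deals with risk, duality and the role of the hypotheses, and Section \ref{conclusion} concludes. Proofs are gathered in an Appendix.

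\section{The model}\label{model}
A population is a non-empty finite set $N\subset\mathbb{N}$ of $n$ \textbf{agents}. A \textbf{problem} is a pair $(y,z)\in\R^N\times\R^N_+$ of \textbf{income} and \textbf{need} profiles, with aggregates $Y$ and $Z>0$. Let $\mathcal{D}^N$ be the set of these problems, and $\mathcal{D}$ the union of these sets over all populations. For $x\in\R^N$ and $S\subseteq N$, we write $x_S$ for the restriction of $x$ to $S$, and $x(S)=\sum_{i\in S}x_i$. An \textbf{allocation} is a vector $x\in\R^N$ with $x(N)=Y$.

A \textbf{rule} $R$ assigns to each problem a Borel probability measure $R(y,z)$ on its allocations. Below, $x$ denotes a draw from $R(y,z)$, and $\sim$ means ``is distributed as''. A rule satisfies \textbf{core} if it has the following three properties.
\begin{itemize}
\item[(i)] \textbf{Homogeneity}. For each $\rho>0$, $\rho x\sim R(\rho y,\rho z)$.
\item[(ii)] \textbf{Equal treatment of equals}. If $(y_i,z_i)=(y_j,z_j)$, then $x_i\sim x_j$.
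\item[(iii)] \textbf{Continuity}. On each $\mathcal{D}^N$, $R$ is continuous for weak convergence.
\end{itemize}

The next three axioms also reduce to those of \cite{MM} when the rule is deterministic.

\medskip
\textbf{No advantageous transfer}. If $(y,z),(y',z')\in\mathcal{D}^N$ agree outside $S$, $y(S)=y'(S)$ and $z(S)=z'(S)$, then $x(S)$ has the same law under $R(y,z)$ and $R(y',z')$.

\medskip
\textbf{Stability}. If, given $x$, $x'$ is drawn from $R(x,z)$, then $x'(S)\sim x(S)$ for each $S\subseteq N$.

\medskip
\textbf{Dummy}. If $y_i=z_i=0$, then $x_i=0$ almost surely (a.s.).

\medskip
As transfers can be undone, the first axiom says precisely that no coalition with a bounded increasing utility for its total can raise its expected utility by a transfer. The other two have natural variable-population strengthenings. The first says that nothing changes if a subgroup redistributes again on its own. The second is the analogue of the null-player-out property of \cite{DH}. Formally,

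\medskip
\textbf{Consistency}. If $z(S)>0$ and, given $x$, $x'_S$ is drawn from $R(x_S,z_S)$, then $(x'_S,x_{N\setminus S})\sim R(y,z)$.

\medskip
\textbf{Strong dummy}. If $y_i=z_i=0$, then $x_i=0$ a.s., and $x_{N\setminus i}\sim R(y_{N\setminus i},z_{N\setminus i})$.

\medskip
We now turn to the rules. \textbf{Laissez-faire} selects $x=y$, and \textbf{proportional redistribution} selects $x=\frac{Y}{Z}z$. The following ones use lotteries.

\medskip
\textbf{Raffle rule} for a non-empty closed interval $I\subseteq\R$. Let $d$ be the point of $I$ closest to $Y/Z$. Each agent $i$ receives $dz_i$. One agent, who is $i$ with probability $z_i/Z$, receives $Y-dZ$ in addition.

\medskip
\textbf{Cauchy rule} for $d\in\R$ and $c>0$. Let $x_i=z_i(d+cC_i)$, where the $C_i$ are independent standard Cauchy variables, and condition on $x(N)=Y$. That is, agents without needs receive zero, and the amounts of the others have, on their budget hyperplane, the density
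$$
\frac{1}{\chi_Z(Y)}\prod_{i:\,z_i>0}\chi_{z_i}(x_i),\qquad\text{where}\quad \chi_s(v)=\frac{1}{\pi}\,\frac{cs}{(v-ds)^2+c^2s^2}.
$$

\textbf{Mirror rule}. Select $x=y$ or $x=2\frac{Y}{Z}z-y$, each with probability $1/2$.

\section{The main results}\label{main}
We begin with the implications of all the axioms together.

\begin{theorem}\label{T1}
A rule on $\mathcal{D}$ satisfies core, no advantageous transfer, consistency and strong dummy if and only if it is laissez-faire, a raffle rule, or a Cauchy rule.
\end{theorem}

Proportional redistribution is the raffle rule for $I=\R$. For $I=\{0\}$, chances rather than amounts are proportional to needs. For $I=\{1\}$, all needs are paid and one agent takes the surplus or the deficit. Theorem \ref{T1} says that raffling two prizes, or any other finite number above one, is never admissible. The only other way to randomize is a Cauchy rule, which the proof exhibits as a raffle of infinitely many prizes and fines. Nor can a rule switch from one family to the other as society becomes richer.

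If we return to the original axioms, the scope widens, but only among rules that disregard individual incomes. A rule on $\mathcal{D}^N$ is \textbf{need-based} if there are laws $\mu(s;Y,Z)$ such that $x(S)\sim\mu(z(S);Y,Z)$ for each problem and each $S\subseteq N$. The case $S=\emptyset$ implies that agents without needs receive zero.

\begin{theorem}\label{T2}
Let $n\geq4$. A rule on $\mathcal{D}^N$ satisfies core, no advantageous transfer, stability and dummy if and only if it is laissez-faire, the mirror rule, or a need-based rule satisfying core.
\end{theorem}

Theorem \ref{T2} shows that chance offers no compromise between rewarding income and attending to needs. The mirror rule does respond to incomes, but its expectation is the proportional allocation. An agent's income only determines how much risk he bears. For deterministic rules, a continuous need-based rule is proportional, by Cauchy's functional equation. We thus recover the main theorem of \cite{MM} for $n\geq 4$.

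\section{Further insights}\label{further}
The two families in Theorem \ref{T1} have moments of the same form.

\begin{proposition}\label{P1}
Under a raffle rule or a Cauchy rule, for each problem and each $S\subseteq N$,
$$
\E\,x(S)=\frac{z(S)}{Z}Y\qquad\text{and}\qquad\operatorname{Var}x(S)=z(S)\,\bigl(Z-z(S)\bigr)\,\Delta^2,
$$
where $\Delta$ is the distance from $Y/Z$ to $I$, or to the complex number $d+\ii c$, respectively.
\end{proposition}

Hence, risk-averse agents unanimously rank proportional redistribution first among the rules of Theorem \ref{T1} other than laissez-faire.

Other requirements select within the families. Define the \textbf{dual} of $R$ at $(y,z)$ as the law of $z-x'$, where $x'\sim R(z-y,z)$. Say that a rule \textbf{creates no debts} if $x\geq0$ a.s.\ whenever $y\geq0$.

\begin{proposition}\label{P2}
For a rule satisfying the axioms of Theorem \ref{T1}:
\begin{itemize}
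\item It is self-dual if and only if it is laissez-faire, a raffle rule with $I$ symmetric about $1/2$, or a Cauchy rule with $d=1/2$.
\item It creates no debts if and only if it is laissez-faire or a raffle rule with $0\in I$.
\end{itemize}
\end{proposition}

We close with four examples on the role of the hypotheses. First, Theorem \ref{T1} needs homogeneity, which the proof of Theorem \ref{T2} never uses. Conditioning independent centered normal variables with variances $z_i$ on $x(N)=Y$ satisfies all the other requirements. Second, consistency cannot be weakened to stability, as shown by raffling two prizes of $Y/2$ independently, in proportion to needs. Third, strong dummy cannot be weakened to dummy, as shown by applying laissez-faire to two-agent problems and proportional redistribution to all others.

Finally, Theorem \ref{T2} fails for $n=3$, because of randomized rounding \citep[as in][]{Grimmett}. Write $y=\frac{Y}{Z}z+Za$. The fractional parts $f_i$ of the $a_i$ sum to $0$, $1$ or $2$. If the sum is $0$, keep $a$. If it is $1$, choose agent $i$ with probability $f_i$, round $a_i$ up, and round the others down. If it is $2$, choose $i$ with probability $1-f_i$, round $a_i$ down, and round the others up. Allocate $\frac{Y}{Z}z+Za'$, where $a'$ is the rounded vector. The law of $a'_i$ depends only on $a_i$, and a pair receives what the third agent leaves. This rule satisfies the four axioms and is not among those in Theorem \ref{T2}.

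\section{Conclusion}\label{conclusion}
We have determined which lotteries are compatible with the principles behind proportional redistribution, when these principles also apply across populations. Laissez-faire aside, they are the raffle rules and the Cauchy rules. For a fixed population with at least four agents, we have determined all the rules that are not need-based. We do not parametrize the need-based ones in that case. Both proofs use the fact that incomes may be negative.

Theorem \ref{T1} also has a probabilistic reading. If agents are laid along a line, each occupying a length equal to his need, a consistent need-based rule becomes a family of Markov bridges. Such families are usually studied starting from a reference process \citep[e.g.,][]{Fitz, CUB, LRZ}, and the bridges of the Cauchy process are a familiar example. Here no reference process is given. Exchangeability, scaling and continuity force it to be a Cauchy process, unless the bridges have at most one jump.

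\section*{Appendix}
We prove Theorem \ref{T2} first, because Theorem \ref{T1} relies on it. We write $\delta_v$ for the point mass at $v$.

\subsection*{Proof of Theorem \ref{T2}}
Under the mirror rule, $x(S)$ is $y(S)$ or $2z(S)Y/Z-y(S)$, and reflecting twice restores $y$. So this rule, like laissez-faire, satisfies the axioms. A need-based rule satisfying core also does, as neither a transfer within $S$ nor a second round alters $z(S)$, $Y$ or $Z$. Conversely, let $R$ satisfy the axioms, with $N=\{1,\dots,n\}$.

\textbf{Step 1}. Fix $Y$, $Z$ and $(\bar y,\bar z)\in\R\times[0,Z]$. Let $L_{ij}$ be the law of $x_i$ when $i$ has $(\bar y,\bar z)$, $j$ has $(Y-\bar y,Z-\bar z)$, and the others are dummies. Suppose that $S$ has totals $(\bar y,\bar z)$, $i\in S$ and $j\notin S$. \emph{No advantageous transfer}, applied to $S$ and $N\setminus S$, and \emph{dummy} give $x(S)\sim L_{ij}$. Taking $S=\{i\}$ and $S=\{i,k\}$ yields $L_{ij}=L_{ik}$ and $L_{ij}=L_{kj}$ for distinct $i,j,k$. So $L_{ij}$ does not depend on $(i,j)$.

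Set $a_i=y_i-z_iY/Z$, $b_i=z_i/Z$ and $u_i=x_i-z_iY/Z$. For $\emptyset\neq S\neq N$, the law of $u(S)$ depends only on the totals $a\in\R$ and $b\in[0,1]$ of $S$. Call it $K_b(a)$. It is continuous in $(a,b,Y,Z)$. By \emph{dummy}, $K_0(0)=K_1(0)=\delta_0$, and by \emph{stability},
\begin{equation}\label{idem}
\int K_b(v)\,K_b(a)(\dd v)=K_b(a).
\end{equation}
We may assign any pairs $(a_i,b_i)$ with $b_1+b_2+b_3\le1$ to agents $1,2,3$, as agent $4$ can hold the rest. Assigning $(a,b)$ and $(e,0)$ to agents $1$ and $2$ shows that
\begin{equation}\label{shift}
K_0(e)=\delta_v\quad\text{implies}\quad K_b(a+e)=K_b(a)*\delta_v .
\end{equation}

\textbf{Step 2}. We show that $K_0(a)$ is the law of $Aa$, where $A=0$, $A=1$, or $A$ is a fair random sign. In this step, write $K=K_0$, and let $\lambda K(a)$ be the image of $K(a)$ under multiplication by $\lambda$.

Give agents $1,2,3$ no needs, and $(a_1,a_2,a_3)=(a,-a,a)$. Then $u_1+u_2=u_2+u_3=0$ a.s., so $K(-a)=-K(a)$ and $K(2a)=2K(a)$. If $K(e)=\delta_0$ for some $e\neq0$, then each $2^{-k}e$ is a period of $K$, by (\ref{shift}), and $K\equiv\delta_0$. Assume from now on that there is no such $e$.

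We use a standard argument on idempotent Markov kernels \citep[cf.][]{Blackwell}. For bounded continuous $f$, let $g(a)=\int f\,\dd K(a)$. By (\ref{idem}), $\int g\,\dd K(a)=g(a)$, and $K(1)$ is invariant. Expanding the square,
$$
\iint\bigl(g(v)-g(a)\bigr)^2K(a)(\dd v)\,K(1)(\dd a)=0 .
$$
Apply this to countably many $f$ that determine laws. As $K$ is continuous and $K(1)\neq\delta_0$, there is $r\neq0$ such that $K(v)=K(r)$ for each $v$ in the support of $K(r)$. This support is bounded. Otherwise, $v_k^{-1}K(v_k)\to\delta_0$ along an unbounded sequence in it. But $v_k^{-1}K(v_k)=e_k^{-1}K(e_k)$ for some $e_k\in[1,2]$, and a limit point $e$ of $(e_k)$ would have $K(e)=\delta_0$.

Now let $K(a)$ have bounded support, and give agents $1,2,3$ no needs and $(a,-a,2a)$. Then $u_2=-u_1$. Both $u_1$ and $u_3-u_1$ have law $K(a)$, and their sum has law $2K(a)$. By the parallelogram identity, $\E(u_3-2u_1)^2=0$. Hence $u_1+u_3=3u_1$, and $K(3a)=3K(a)$. It follows that $K(\lambda r)=\lambda K(r)$ for $\lambda=\pm2^j3^k$, $j\in\mathbb{Z}$, $k\geq0$, and by density for all $\lambda$. So $K(a)$ is the law of $Aa$, with $A$ bounded and not a.s.\ zero. By the choice of $r$, $\alpha A\sim A$ for each $\alpha$ in the support of $A$. Thus $|A|=1$, and $A$ is either $1$ or a fair sign.

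As $K_0(1)$ is continuous in $(Y,Z)$, the same case occurs for all $(Y,Z)$.

\textbf{Step 3}. If $A=0$, then $K_b(a)=K_b(0)$ by (\ref{shift}), and $R$ is need-based. If $A=1$, then $K_b(a)=K_b(0)*\delta_a$. By (\ref{idem}), the characteristic function of $K_b(0)$ equals its square. So $K_b(0)=\delta_0$, and $R$ is laissez-faire.

\textbf{Step 4}. Let $A$ be a fair sign. For $\theta>0$, let $\varphi(a)=\int e^{\ii\theta v}K_b(a)(\dd v)$. Give agents $1,2,3$ the pairs $(a,b)$, $(e,0)$, $(-e,0)$. Then $u_2=-u_3=\pm e$, and therefore
$$
\varphi(a+e)+\varphi(a-e)=2\cos(\theta e)\,\varphi(a).
$$
Let $h=\pi/(2\theta)$. Using this at $(0,a)$, $(h,a-h)$ and $(h-a,h)$ gives $\varphi(a)=\varphi(0)\cos\theta a+\varphi(h)\sin\theta a$. So $\varphi(a)=fe^{\ii\theta a}+ge^{-\ii\theta a}$, with $f,g$ continuous in $(b,\theta)$ and $|f|+|g|=\sup|\varphi|\leq1$. By (\ref{idem}), $\varphi=f\varphi+g\overline{\varphi}$. That is,
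$$
f(1-f)=|g|^2\qquad\text{and}\qquad g\,(f+\bar f-1)=0 .
$$
If $g=0$, then $f\in\{0,1\}$. Otherwise, $\operatorname{Re}f=1/2$ and $|f|=|g|\leq1/2$, so $f=1/2$. As $f=1/2$ at $b=0$, continuity gives $f=|g|=1/2$ throughout.

Let $\nu$ be the signed measure defined by $K_b(0)=\frac12\delta_0+\frac12\nu$. Its Fourier transform is $2g$, so $K_b(a)=\frac12\delta_a+\frac12\,\nu*\delta_{-a}$. Hence $\nu+\delta_{2a}\geq0$ for all $a$, and $\nu$ is a probability measure. As $|2g|\equiv1$, it is a point mass $\delta_{\ell(b)}$. Since $\E u(S)=\ell(b(S))/2$, the function $\ell$ is additive. It is also continuous, with $\ell(1)=0$, so $\ell\equiv0$. Thus $u(S)^2=a(S)^2$ a.s.\ for singletons and pairs, whence $u_iu_j=a_ia_j$ for all $i,j$. So $u=\pm(a_i)_{i\in N}$. As $\E u=0$, $R$ is the mirror rule. \qed

\subsection*{Two facts on exchangeable increments}
The first fact is the theorem of \cite{K73}; see also \citet[Theorem 16.21]{K02}. Let $X$ be a process on $[0,1]$ that is continuous in probability, with $X_0=0$, $X_1=r$, and exchangeable increments over disjoint intervals of equal length. Then $X$ has a version
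\begin{equation}\label{rep}
X_s=rs+\sigma B_s+\sum_k\beta_k\bigl(\mathbf{1}\{U_k\leq s\}-s\bigr).
\end{equation}
Here $B$ is a Brownian bridge, the $U_k$ are uniform on $[0,1]$, and these are independent of each other and of the random elements $\sigma\geq0$ and $\beta=(\beta_k)$, where $|\beta_1|\ge|\beta_2|\ge\cdots$ and $\sum\beta_k^2<\infty$. The series converges uniformly a.s.

We call $(r,\sigma,\beta)$ the \textbf{parameters} of $X$. They are Borel functions of the path: the non-zero $\beta_k$ are its jumps, and $\sigma^2$ is the dyadic quadratic variation that remains once the series is removed. For $t>0$ and $\theta\in\R$, let
$$
m^\pm(t)=\#\{k:\pm\beta_k>t\},\qquad m=m^++m^-,\qquad D(t)=r-\sum_{|\beta_k|>t}\beta_k,
$$
$$
\Psi(\theta)=\sum_k(1-\cos\theta\beta_k),\qquad\Phi(\theta)=\theta r+\sum_k(\sin\theta\beta_k-\theta\beta_k).
$$
Let $\zeta_k=e^{\ii\theta\beta_k}-1$, so that $\sum|\zeta_k|^2=2\Psi(\theta)$. For fixed parameters with $\sigma=0$,
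\begin{equation}\label{cf}
\varphi_s(\theta):=\E e^{\ii\theta X_s}=e^{\ii\theta rs}\prod_k(1+s\zeta_k)e^{-\ii s\theta\beta_k},\qquad|\varphi_s(\theta)|\leq e^{-s(1-s)\Psi(\theta)}.
\end{equation}

The second fact says that, with infinitely many jumps, $s$ cannot be recovered from the slope $X_s/s$. It is what allows us to dispense with densities.

\begin{lemma}\label{L}
Let $X$ be as in (\ref{rep}), with fixed parameters, $\sigma=0$ and infinitely many jumps. Let $G\subseteq\R\times(0,1)$ be a Borel set such that, for almost every $s$, $(X_s/s,s)\in G$ a.s. Then $G$ contains two points $(w,s)$ and $(w,s')$ with $s\neq s'$.
\end{lemma}

\begin{proof}
Let $V$ be independent of $X$, with a smooth density $h$ supported in $[1,2]$. We claim that, for any fixed parameters with $\sigma=0$ and any $\alpha\neq0$,
\begin{equation}\label{tv}
(\alpha+X_{\eps V})/V\longrightarrow\alpha/V\quad\text{in total variation, as }\eps\to0.
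\end{equation}

The claim implies the lemma. Choose jumps $\beta_j,\beta_k$ of the same sign with $|\beta_j|>2|\beta_k|$. The process $X'_s=X_s-\beta_j\mathbf{1}\{U_j\leq s\}$ has the form (\ref{rep}) and is independent of $U_j$. As $\{U_j\leq s\}$ has positive probability, the pair $((\beta_j+X'_s)/s,s)$ lies in $G$ a.s.\ when $s=\eta|\beta_j|V$ and $\eta>0$ is small. By (\ref{tv}), $\eta$ times its first coordinate tends to $\operatorname{sign}(\beta_j)/V$ in total variation as $\eta\to0$. The same holds for $k$. So, for small $\eta$, the laws of the two first coordinates are not mutually singular, while the second coordinates have disjoint ranges. Take $\sigma$-compact subsets of $G$ that carry the two pairs, within those ranges. Their projections on the first coordinate must meet.

To prove (\ref{tv}), let $0\le\eps\leq1/8$ and
$$
g_\eps(\theta,w)=\int vh(v)\,e^{\ii\theta(\alpha-wv)}\varphi_{\eps v}(\theta)\,\dd v .
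$$
Below, $C$ denotes constants depending only on $h$. For $s\leq1/4$ we have $\varphi_s=e^{\ii s\Phi+\rho(s)}$, where $\rho(s)=-s\Psi+\sum_k[\log(1+s\zeta_k)-s\zeta_k]$. Here $\operatorname{Re}\rho\leq-3s\Psi/4$ by (\ref{cf}). As $|1+s\zeta_k|\geq1/2$, also $|\rho'|\leq2\Psi$ and $|\rho''|\leq8\Psi$. So $v\mapsto vh(v)e^{\rho(\eps v)}$ and its first two derivatives are bounded by $Ce^{-\eps\Psi/2}$. Integrating by parts twice,
\begin{equation}\label{ibp}
|g_\eps(\theta,w)|\leq\frac{Ce^{-\eps\Psi(\theta)/2}}{1+(\theta w-\eps\Phi(\theta))^2}.
\end{equation}
For $T\geq16$, let $J_T(w)=\int_{T\leq|\theta|\leq2T}|g_\eps(\theta,w)|\,\dd\theta$ and $M=\eps\sum_k\min\{1,T^2\beta_k^2\}$.

Suppose first that $M<T^{1/4}$. Splitting the jumps at size $1/T$ gives $\eps|\Phi(\theta)-\theta D(1/T)|\leq2M$ for $|\theta|\leq2T$. If $|w-\eps D(1/T)|\geq T^{-1/4}$, then $|\theta w-\eps\Phi(\theta)|\geq T^{3/4}/2$ on the range of integration, and $J_T(w)\leq CT^{-1/2}$.

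Suppose next that $M\geq T^{1/4}$. We use the estimate behind the concentration inequality of \cite{Esseen}:
$$
\int_0^{2T}e^{-\eps\Psi(\theta)/2}\,\dd\theta\leq CTM^{-1/2}.
$$
Indeed, if the jumps with $|\beta_k|\leq1/T$ contribute at least half of $M$, then $\eps\Psi(\theta)\geq M\theta^2/(6T^2)$ on $[0,2T]$. Otherwise, by convexity, the integrand is at most the average of $e^{-M(1-\cos\theta\beta_k)/4}$ over the remaining jumps. Each of these functions has period at most $2\pi T$ and mean at most $CM^{-1/2}$. Now, integrating (\ref{ibp}) in $w$ first, $\int J_T(w)\,\dd w\leq CM^{-1/2}\leq CT^{-1/8}$.

In both cases, $J_T\leq CT^{-1/16}$ outside a set of Lebesgue measure at most $CT^{-1/16}$. Summing over $T=L,2L,4L,\dots$, for $L\ge16$,
\begin{equation}\label{tail}
\int_{|\theta|\geq L}|g_\eps(\theta,w)|\,\dd\theta\leq CL^{-1/16}\quad\text{outside a set of $w$ of measure at most }CL^{-1/16}.
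\end{equation}
So $f_\eps(w)=\frac1{2\pi}\int g_\eps(\theta,w)\,\dd\theta$ converges absolutely for almost every $w$. Adding an independent centered normal variable with variance $\tau$ to the numerator in (\ref{tv}) produces the density $\frac1{2\pi}\int e^{-\tau\theta^2/2}g_\eps(\theta,w)\,\dd\theta$. Let $\tau\to0$. By Fatou's lemma, $f_\eps\ge 0$ is dominated, as a measure, by the law of $(\alpha+X_{\eps V})/V$. By Fourier inversion, $f_0$ is the density of $\alpha/V$. Finally, $g_\eps\to g_0$ uniformly on $\{|\theta|\leq L\}$, so (\ref{tail}) gives $f_\eps\to f_0$ in measure. Hence $\int\min\{f_\eps,f_0\}\to1$, which proves (\ref{tv}).
\end{proof}

\subsection*{Proof of Theorem \ref{T1}}
Laissez-faire satisfies the axioms. For a raffle rule, only \emph{consistency} needs an argument. A subgroup without the winner has $d\in I$ per unit of need, and its amounts are unchanged. If $Y\ne dZ$, a subgroup with the winner lies on the same side of $I$ as society. It therefore raffles the same prize again, in proportion to needs.

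For a Cauchy rule, $\chi_s*\chi_t=\chi_{s+t}$. So, if $0<z(S)=s<Z$, then $x(S)$ has density $\chi_s(v)\chi_{Z-s}(Y-v)/\chi_Z(Y)$. This gives \emph{no advantageous transfer}. The product form gives \emph{consistency}, \emph{strong dummy} and \emph{equal treatment of equals}, and $\rho\chi_{\rho s}(\rho v)=\chi_s(v)$ gives \emph{homogeneity}. If $z_j>0$, then $\int f\,\dd R(y,z)=\E[f(x')\chi_{z_j}(x'_j)]/\chi_Z(Y)$, where $x'_i=z_i(d+cC_i)$ for $i\neq j$ and $x'_j$ is the remainder of $Y$. \emph{Continuity} follows by dominated convergence.

Conversely, let $R$ satisfy the axioms. By \emph{strong dummy}, its restriction to a population determines its restriction to each subpopulation. The mirror rule violates \emph{consistency}: with equal needs and $y=(1,0,-1)$, a new draw for the first two agents may produce $(0,1,-1)$. Any two populations lie in a common one with at least four agents. So, by Theorem \ref{T2}, $R$ is laissez-faire on all of $\mathcal{D}$, or it is need-based for all populations, with the same $\mu$. Assume the latter.

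\textbf{Step 1}. We represent $R$ by random paths. For a partition $(S_1,\dots,S_k)$ of any population, the joint law of $(x(S_1),\dots,x(S_k))$ depends only on $Y$ and $(z(S_1),\dots,z(S_k))$. This follows by induction on $k$. The law of $x(S_1)$ is given by $\mu$. If $z(N\setminus S_1)=0$, the other totals vanish. Otherwise, draw again for $N\setminus S_1$, by \emph{consistency}, and apply the induction hypothesis to that draw.

So we may write $R(y,z)=Q(Y;z)$, where $Q$ is compatible with permuting and merging coordinates. By \emph{consistency}, if $z(S)>0$,
\begin{equation}\label{gibbs}
\text{given }x_{N\setminus S},\text{ the vector }x_S\text{ has law }Q(x(S);z_S).
\end{equation}
For each $r\in\R$, Kolmogorov's extension theorem gives a process $X$ on $[0,1]$, with $X_0=0$, whose increments over any partition with lengths $z$ have law $Q(r;z)$. It is continuous in probability, as $\mu(s;r,1)\to\delta_0$ when $s\to0$. So it has the form (\ref{rep}). Let $P_r$ be its law on right-continuous paths with left limits. By \emph{continuity}, $P_r$ is measurable in $r$. By \emph{homogeneity}, the family $(P_r)$ determines $R$.

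For $s\in(0,1)$, define the left and right \textbf{pieces} of $X$ by
$$
X^1_v=\frac{X_{sv}}{s},\qquad X^2_v=\frac{X_{s+(1-s)v}-X_s}{1-s},\qquad v\in[0,1].
$$
Their \textbf{slopes} are $r_1=X_s/s$ and $r_2=(r-X_s)/(1-s)$. By (\ref{gibbs}) and \emph{homogeneity},
\begin{equation}\label{split}
\text{given }X_s,\text{ the two pieces are independent, with laws }P_{r_1}\text{ and }P_{r_2}.
\end{equation}

\textbf{Step 2}. We show that the slope of a piece determines its fine structure. Associate with a path its \textbf{germ} $\gamma=(\sigma^2,m^+,m^-,D)$, and for $\lambda>0$ let
$$
\lambda\cdot\gamma=\bigl(\lambda\sigma^2,\ \lambda^{-1}m^+(\cdot/\lambda),\ \lambda^{-1}m^-(\cdot/\lambda),\ D(\cdot/\lambda)\bigr).
$$
Write $\gamma\approx\tilde\gamma$ if $\sigma=\tilde\sigma>0$, or if $\sigma=\tilde\sigma=0$ and, as $t\to0$,
$$
m^\pm(t)-\tilde m^\pm(t)=O\bigl((1+m(t)+\tilde m(t))^{2/3}\bigr)\qquad\text{and}\qquad D(t)-\tilde D(t)\to0 .
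$$
This is a Borel equivalence relation, preserved by the action of $\lambda$. For each $r$ and $s$, $P_r$-a.s.,
$$
s\cdot\gamma(X^1)\approx\gamma(X)\approx(1-s)\cdot\gamma(X^2).
$$
For $\sigma$, this is the scaling of quadratic variation. For $m^\pm$, note that $[0,s]$ contains $sk+O(k^{2/3})$ of the $k$ largest jumps of a given sign, by Hoeffding's inequality and the Borel--Cantelli lemma. For $D$, when $\sigma=0$, the difference is a multiple of a tail of the series in (\ref{rep}).

By (\ref{split}) and Fubini's theorem, $P_{r_1}$ is then a.s.\ concentrated on a single class of germs, which must be that of $s^{-1}\cdot\gamma(X)$. Define the Borel set
$$
G_\gamma=\{(w,s)\in\R\times(0,1):P_w\text{-almost every path has germ}\approx s^{-1}\cdot\gamma\}.
$$
We have shown that
\begin{equation}\label{pure}
\text{for each $r$ and $s$,}\quad(X_s/s,s)\in G_{\gamma(X)}\quad P_r\text{-a.s.}
\end{equation}
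Call fixed parameters, with germ $\gamma$, \textbf{typical} if the process (\ref{rep}) they define satisfies $(X_s/s,s)\in G_\gamma$ a.s., for almost every $s$. By Fubini's theorem, the parameters are a.s.\ typical under each $P_r$.

The set $\Lambda_\gamma=\{\lambda>0:\lambda\cdot\gamma\approx\gamma\}$ is a multiplicative group. It contains $s/s'$ whenever $(w,s),(w,s')\in G_\gamma$. Suppose that, for some typical parameters, each $X_s$ with $0<s<1$ has a density. Then $G_\gamma$ has positive area, so some section $\{s:(w,s)\in G_\gamma\}$ has positive measure. By Steinhaus' theorem, the ratios of its elements cover a neighborhood of $1$. Hence $\Lambda_\gamma=(0,\infty)$.

In particular, typical parameters have $\sigma=0$. Otherwise, $X_s$ would have a density, and $\lambda\sigma^2=\sigma^2$ for all $\lambda$.

\textbf{Step 3}. Suppose that some typical parameters have infinitely many jumps. We show that $R$ is a Cauchy rule.

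By Lemma \ref{L}, $\Lambda_\gamma$ contains some $\lambda>1$. The numbers $m_j=m(\lambda^{-j})$ tend to infinity and satisfy $m_{j+1}=\lambda m_j(1+O(m_j^{-1/3}))$. So they grow geometrically, the errors are summable, and $\lambda^{-j}m_j$ has a finite positive limit. Thus $m(t)$ is of order $1/t$, and $m_{j+1}-m_j$ is of order $\lambda^j$. If $\lambda^{j-1}<|\theta|\leq\lambda^j$, the jumps counted by $m_{j+1}-m_j$ have $\lambda^{-2}<|\theta\beta_k|\leq1$. So $\Psi(\theta)$ grows at least linearly, and $X_s$ has a density by (\ref{cf}). By Step 2, $\Lambda_\gamma=(0,\infty)$.

Therefore, for each $\lambda>0$, the functions $F^\pm(t)=tm^\pm(t)$ satisfy $F^\pm(t/\lambda)-F^\pm(t)=O(t^{1/3})$. The case $\lambda=2$ shows that $\lim_jF^\pm(2^{-j}t)$ exists and is within $O(t^{1/3})$ of $F^\pm(t)$. The general case shows that this limit is a constant $c^\pm$. Next,
\begin{equation}\label{drift}
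D(t)=r-t\,(m^+-m^-)(t)-\int_t^\infty(m^+-m^-)(v)\,\dd v,
\end{equation}
so $D(t/2)-D(t)\to-(c^+-c^-)\log2$. As $2\in\Lambda_\gamma$, we get $c^+=c^-$. Thus $m^+-m^-$ is integrable, and there are $c>0$ and $d\in\R$ such that, as $t\to0$,
\begin{equation}\label{asym}
\sigma=0,\qquad m^\pm(t)=\frac{c}{\pi t}+O(t^{-2/3}),\qquad D(t)\to d.
\end{equation}

Pick $(w,s)\in G_\gamma$. Since $s^{-1}\cdot\gamma\approx\gamma$, $P_w$-almost every path satisfies (\ref{asym}), with the same $c$ and $d$. Condition on such parameters, and let $|\theta|\to\infty$. By (\ref{drift}) and the Riemann--Lebesgue lemma,
$$
\frac{\Phi(\theta)}{\theta}=w+\int_0^\infty(\cos\theta v-1)(m^+-m^-)(v)\,\dd v\longrightarrow d .
$$
The measures $|\theta|^{-1}\sum_k\delta_{|\theta\beta_k|}$ give $(v,\infty)$ a mass that tends to $2c/(\pi v)$ and is bounded by a constant times $1/v$. Hence
$$
\frac{\Psi(\theta)}{|\theta|}\longrightarrow\frac{2c}{\pi}\int_0^\infty\frac{1-\cos v}{v^2}\,\dd v=c.
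$$

Fix positive needs $z_1,\dots,z_n$. Let $\eps W^\eps$ be the vector of increments of $X$ over consecutive intervals with lengths $\eps z_1,\dots,\eps z_n$. Expanding the product as in (\ref{cf}), the logarithm of the characteristic function of $W^\eps$ is
$$
\sum_j\eps z_j\,(\ii\Phi-\Psi)(\theta_j/\eps)+O\Bigl(\eps^2\sum_j\Psi(\theta_j/\eps)\Bigr)\longrightarrow\sum_jz_j\,(\ii d\theta_j-c|\theta_j|).
$$
So, under $P_w$, $W^\eps$ converges in law to $W=(z_j(d+cC_j))_j$ as $\eps\to0$. By (\ref{gibbs}) and \emph{homogeneity}, for bounded continuous $f$ and $g$,
$$
\E\bigl[f(W^\eps)\,g(W^\eps(N))\bigr]=\E\Bigl[g(W^\eps(N))\int f\,\dd Q(W^\eps(N);z)\Bigr].
$$
By \emph{continuity}, this identity passes to $W$. So $Q(Y;z)$ agrees with the Cauchy rule for almost every $Y$. As both rules are continuous, they agree on all problems.

\textbf{Step 4}. Assume from now on that all typical parameters have finitely many jumps. A path then moves at a constant \textbf{drift} $r-\sum_k\beta_k$ between jumps, and its pieces have the same drift. Call a slope $r$ \textbf{$d$-pure} if the drift is $P_r$-a.s.\ equal to $d$. By (\ref{pure}), the slope of the left piece is a.s.\ pure for the drift of the path. We record three facts, in which $d$ is the drift of some typical parameters.
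\begin{itemize}
\item[(a)] \emph{$P_d$ has no jumps.} With positive probability $[0,s]$ contains no jump, so $d$ is $d$-pure. Under $P_d$, the left piece has slope $d$ and no jump with probability tending to one as $s\to0$. By (\ref{split}), this probability is at most $P_d(\text{no jump})$.
\item[(b)] \emph{All typical parameters with a positive jump have the same drift $\overline d$.} If $\beta_k>0$ is a jump, then $[0,s]$ contains it alone with positive probability. So $d+\beta_k/s$ is $d$-pure for almost every $s$. That is, almost all large slopes are $d$-pure, which can happen for only one $d$. Likewise, all typical parameters with a negative jump have the same drift $\underline d$. If there are no such parameters, set $\overline d=\infty$ or $\underline d=-\infty$, respectively.
\item[(c)] Let $p_j(r)$ be the $P_r$-probability of exactly $j$ jumps. \emph{On each side of $d$, the $d$-pure slopes form a half-line, possibly empty, on which $(p_j(r))_j$ is proportional to $(q_j|r-d|^{-j})_j$ for some constants $q_j\geq0$.} Let $r\neq d$ be $d$-pure and $r'=d+(r-d)/s$. The event $r_1=r'$ is the event $r_2=d$. By (a), it is a.s.\ the event that all jumps lie in $[0,s]$. Conditioning on it, (\ref{split}) shows that $r'$ is $d$-pure and that $(p_j(r'))_j$ is proportional to $(s^jp_j(r))_j$.
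\end{itemize}

\textbf{Step 5}. We show that paths have at most one jump. Fix $d$, and subtract $ds$ from all paths, so that $d=0$ and ``pure'' means $0$-pure. By (\ref{split}), if the left piece has some property with positive probability under a pure slope, then so does the whole path under some pure slope. We call this \emph{heredity}. Let $A_j$ be the event that the left piece has $j$ jumps and the right piece has one. By (\ref{rep}) and (\ref{split}),
\begin{equation}\label{count}
P_r(A_j)=(j+1)s^j(1-s)\,p_{j+1}(r)=\E[p_j(r_1)p_1(r_2)].
\end{equation}

Suppose that, under a pure $r$, there are exactly two jumps, both positive, with positive probability. Then $r>0$, and heredity gives $q_1>0$ on the positive side. For small $s$, the event $A_1\cap\{r\leq r_1\leq r/(2s)\}$ has some probability $\kappa>0$, as the smaller jump may fall alone on the left. By (c), $p_j(r_1)=p_1(r_1)(q_j/q_1)r_1^{1-j}$ when $r_1\ge r$. So (\ref{count}) gives
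$$
(j+1)s^j(1-s)\,p_{j+1}(r)\geq\kappa\,\frac{q_j}{q_1}\Bigl(\frac{2s}{r}\Bigr)^{j-1}\qquad\text{for all }j\geq1 .
$$
By (c) again, $(j+1)q_{j+1}\geq\kappa'2^jq_j$, with $\kappa'>0$ independent of $j$. Then $\sum_jq_jr^{-j}$ diverges, a contradiction. Two negative jumps are excluded in the same way. By heredity, a path with a pure slope has at most one jump of each sign.

Suppose now that $p_2(r)>0$ for a pure $r$. By (a), $r\neq0$; say $r>0$, so that $q_2>0$ on the positive side. With positive probability $A_1$ occurs with the positive jump on the left. Then $r_1$ is positive and pure, so $p_2(r_1)>0$. By (\ref{count}), $p_3(r)>0$, again a contradiction.

So, under every $P_r$, the left piece a.s.\ has at most one jump. The same holds for the whole path, as two jumps would both fall on the left with positive probability.

\textbf{Step 6}. By Step 5 and (b), under $P_r$ there is a.s.\ either no jump, a single jump $r-\overline d>0$, or a single jump $r-\underline d<0$. Suppose that $\overline d<\infty$. Let $r^*\geq\overline d$ be the infimum of the slopes at which a positive jump has positive probability. It is finite, by the proof of (b). If $r$ is such a slope, then for each $s$ the left piece has slope $\overline d+(r-\overline d)/s$ and drift $\overline d$ with positive probability. By (\ref{pure}), every slope above $r^*$ is therefore $\overline d$-pure.

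The third moment of $X_{1/3}-r/3$ is $\frac{2}{27}\E\beta_1^3$. It is continuous in $r$, as the variables are bounded locally uniformly in $r$. It equals $\frac2{27}(r-\overline d)^3$ for $r>r^*$, and it is non-positive for $r<r^*$. Hence $r^*=\overline d$.

Thus, for each $r>\overline d$, there is a.s.\ a single jump $r-\overline d$. Symmetrically, for each $r<\underline d$, there is a.s.\ a single jump $r-\underline d$. It follows that $\underline d\leq\overline d$, and that there is no jump for $r$ in between. As the location of a jump is uniform, $R$ is the raffle rule for $I=[\underline d,\overline d]\cap\R$. \qed

\subsection*{Proof of Proposition \ref{P1}}
Let $s=z(S)$; we may assume that $0<s<Z$. Set $\xi=x(S)-ds$ and $w=Y-dZ$. Under a raffle rule, $\xi=w$ with probability $s/Z$ and $\xi=0$ otherwise, which gives the result. Under a Cauchy rule, the density of $x(S)$ gives
$$
\E\xi^2+c^2s^2=\frac{cs}{\pi\chi_Z(Y)}=sZ\Delta^2 .
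$$
Likewise, $\E(w-\xi)^2+c^2(Z-s)^2=(Z-s)Z\Delta^2$. Subtracting yields $\E\xi=sw/Z$ if $w\neq0$, and symmetry yields the same if $w=0$. Hence $\operatorname{Var}\xi=sZ\Delta^2-s^2\Delta^2$. \qed

\subsection*{Proof of Proposition \ref{P2}}
Laissez-faire has both properties. Duality replaces $I$ by $1-I$, and $(d,c)$ by $(1-d,c)$. By Proposition \ref{P1}, different parameters give different rules, so the first statement follows.

If $0\in I$ and $Y\geq0$, then $0\leq d\leq Y/Z$, so the raffle rule creates no debts. For the other raffle rules, and for the Cauchy rules, take two agents with positive needs and $y=0$. Then $x\neq0$ a.s., so one of them receives a negative amount. \qed

\end{document}
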